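\documentclass[10pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\title{A short proof of two incompatibilities between perfect
representation and monotonicity axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper we revisit the result of S\'anchez-Fern\'andez and Fisteus
that an approval-based multi-winner rule satisfying perfect
representation must fail both strong support monotonicity with
population increase and committee monotonicity. We derive both failures
from one table of twelve ballots and two counting observations. For
support monotonicity, our example is a reduction of the original one
from fifteen voters to twelve. For committee monotonicity, we observe
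that the original six-voter example does not work, and we prove that
twelve voters are necessary.
\end{abstract}

\section{Introduction}

Parliaments, shortlists and lists of recommendations are all obtained by
choosing a fixed number of candidates on behalf of a group of voters.
When each voter reports the candidates that she finds acceptable, the
choice is made by an approval-based multi-winner voting rule.

Such rules are usually compared through the axioms that they satisfy
\citep{ls}. Perfect representation (PR), introduced by \citet{pjr}, asks
that the winners divide the electorate into equal groups of their own
supporters whenever some committee can do so. Monotonicity axioms ask
that winners keep their seats after a change that favours them.
\citet{sf} classified a number of rules according to several
monotonicity axioms, and gave two impossibility results that apply to
all rules (their Theorems~8 and~9): PR excludes strong support
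monotonicity with population increase, and it excludes committee
monotonicity. We take this pair of statements as their main theorem. We
do not revisit the classification of individual rules.

Our contribution is a single short proof of both statements, with no
additional assumption on the rule. It uses nine fixed ballots over five
candidates, to which three equal ballots are added. One candidate has
too few supporters to represent four voters, and another cannot
represent exactly three without leaving a voter unrepresented. Once the
relevant candidate is excluded, the winners that we need can be read off
individual ballots, so there is no list of committees to inspect.

After the proof, we explain why the original example for committee
monotonicity has to be replaced, and we compare our construction with
earlier work. The appendix, on which the proof does not depend, shows
that twelve voters are needed for committee monotonicity. It gives the
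same bound for support monotonicity, but only for arguments in which PR
forces a set of candidates to win in one election and prevents it from
winning after voters with that ballot are added.

\section{Preliminaries}

Let $C$ be a finite set of candidates. A profile
$\mathcal{A}=(A_1,\ldots,A_n)$ lists the ballots $A_i\subseteq C$ of
$n\geq 1$ voters, and voter $i$ is a \emph{supporter} of each candidate
in $A_i$. An election is a pair $\mathcal{E}=(\mathcal{A},k)$ with
$1\leq k\leq |C|$. A rule $R$ maps each election to a non-empty family
$R(\mathcal{E})$ of $k$-element subsets of $C$, the winning committees.
We write $\mathcal{E}_{\Delta G}$ for $\mathcal{E}$ with one more voter,
whose ballot is $G$.

\begin{definition}[\citealp{pjr}]
A committee $W$ of size $k$ is a \emph{PR committee} for
$(\mathcal{A},k)$ if every voter can be assigned a representative in $W$
whom she approves of, in such a way that each member of $W$ represents
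exactly $n/k$ voters. We call $n/k$ the \emph{quota}. A rule satisfies
\emph{PR} if, in every election that has a PR committee, all its winning
committees are PR committees.
\end{definition}

\begin{definition}[\citealp{sf}]
\label{def:sm}
A rule $R$ satisfies \emph{strong support monotonicity with population
increase} (strong SMWPI) if, for every election $\mathcal{E}$ and every
non-empty set $G$ of at most $k$ candidates: (i) when some committee in
$R(\mathcal{E})$ contains $G$, so does some committee in
$R(\mathcal{E}_{\Delta G})$; and (ii) when all committees in
$R(\mathcal{E})$ contain $G$, so do all committees in
$R(\mathcal{E}_{\Delta G})$.
\end{definition}

\begin{definition}[\citealp{efss}]
\label{def:cm}
A rule $R$ satisfies \emph{committee monotonicity} if, for every profile
$\mathcal{A}$ and every $1\leq k<|C|$: (i) each committee in
$R(\mathcal{A},k)$ is contained in one in $R(\mathcal{A},k+1)$; and (ii)
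each committee in $R(\mathcal{A},k+1)$ contains one in
$R(\mathcal{A},k)$.
\end{definition}

\section{Compatibility of axioms}

\begin{theorem}
\label{th:main}
Every rule that satisfies PR fails both strong SMWPI and committee
monotonicity.
\end{theorem}

\begin{proof}
Fix a rule that satisfies PR, and let $C=\{a,b,c,d,e\}$. Each entry of
the following table is one ballot.
\[
\begin{array}{l|ccc}
\text{row 1} & \{a\}   & \{a,d\} & \{a,d\}\\
\text{row 2} & \{b,d\} & \{b,e\} & \{b,e\}\\
\text{row 3} & \{c,d\} & \{c,e\} & \{c,e\}\\ \hline
\text{row 4} & \{a,x\} & \{a,x\} & \{a,x\}
\end{array}
\]
Let $\mathcal{A}$ consist of rows 1--3 and, for $x\in\{b,d\}$, let
$\mathcal{A}^x$ consist of all four rows.

\emph{Quota 4: in $(\mathcal{A}^b,3)$ and $(\mathcal{A}^d,3)$, only
$\{a,d,e\}$ wins.} A PR committee exists: give each of $d$ and $e$ her
four supporters in rows 1--3, and give the other four voters to $a$.
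Candidate $c$ cannot win, because she has only three supporters. The
ballots $\{a\}$, $\{c,d\}$ and $\{c,e\}$ therefore force $a$, $d$
and~$e$.

\emph{Quota 3: in $(\mathcal{A},3)$ and $(\mathcal{A}^d,4)$, every
winning committee omits $e$ and contains $a$ and $b$.} A PR committee
exists: give rows 1, 2, 3 to $a$, $b$, $c$, and row 4, if present, to
$d$. If $e$ won, she would represent three of her four supporters, and
so would take a voter from each of rows 2 and 3. This leaves each of $b$
and $c$ at most two supporters, so nobody could represent the fourth
supporter of $e$. Thus $e$ loses, and the ballots $\{a\}$ and $\{b,e\}$
force $a$ and~$b$.

From $(\mathcal{A},3)$ to $(\mathcal{A}^b,3)$, three voters who approve
of exactly the winners $a$ and $b$ enter one at a time, and $b$ loses
her seat. Hence strong SMWPI fails. From $(\mathcal{A}^d,3)$ to
$(\mathcal{A}^d,4)$, the committee grows and $e$ loses her seat. Hence
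committee monotonicity fails.
\end{proof}

Both observations in the proof concern all winning committees. Ties
therefore play no role, and each of conditions (i) and (ii) fails
separately, in Definition~\ref{def:sm} as well as in
Definition~\ref{def:cm}.

It may seem that the second half of the theorem already had a smaller
proof, since Theorem~9 of \citet{sf} is argued with six voters. That
argument is incorrect, as we now show.

\begin{example}
The profile used there has one ballot $\{c_i,c_j\}$ for each
$i\in\{1,2,3\}$ and $j\in\{4,5\}$. For $k=2$ the only PR committee is
$\{c_4,c_5\}$, and the argument asserts that for $k=3$ the only one is
$\{c_1,c_2,c_3\}$. However, $\{c_1,c_4,c_5\}$ is also a PR committee:
$c_1$ represents her two supporters, and each of $c_4$ and $c_5$
represents her two remaining supporters. This committee contains
$\{c_4,c_5\}$, so there is no conflict between the two sizes.
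\end{example}

By Theorem~\ref{th:cm} in the appendix, no other profile with fewer than
twelve voters can repair that argument.

\section{Related Work}

The closest work is that of \citet{sf}, and we know of no other proof of
either half of Theorem~\ref{th:main}. The statements are theirs, as is
the idea of raising the quota by adding three voters who approve of two
winners. Our profile $\mathcal{A}$ is also a subprofile of the one in
their Theorem~8: rename $c_3,c_1,c_2,c_5,c_4$ as $a,b,c,d,e$, and delete
one copy of each of $\{a\}$, $\{b,d\}$ and $\{c,e\}$. There are two
differences: 1) the electorate grows from nine to twelve voters instead
of from twelve to fifteen; and 2) the argument that excludes $e$ at
quota 3 applies to committees of sizes three and four at once, so
committee monotonicity needs no separate construction or verification.

Two recent papers prove related impossibilities. \citet{ps} show that PR
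is incompatible with consistency, an axiom about merging two
electorates. \citet{bf} show that no rule combines justified
representation, Pareto optimality and committee monotonicity. Neither
result is used here.

\section{Conclusions and future work}

We have obtained both incompatibilities from the behaviour of the same
nine ballots at quotas 3 and 4. Adding three voters raises the quota
from 3 to 4, and adding a seat lowers it from 4 to 3. For committee
monotonicity the number of voters is the least possible. For strong
SMWPI our lower bound covers only the direct comparisons of two
elections described in Theorem~\ref{th:sm}. We have not determined
whether an argument that links more elections could use fewer voters.

\appendix

\section{Results related to the number of voters}

Both lower bounds follow from one lemma. Its case (b) is a form of the
classical extension property of partial transversals \citep{ef}.

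\begin{lemma}
\label{lem:ext}
Let $(\mathcal{A},k)$ be any election with $n$ voters that has a PR
committee, and let $S\subseteq C$. Some PR committee for
$(\mathcal{A},k)$ contains $S$ in each of the following cases:
\begin{enumerate}
\item[(a)] $S$ consists of one candidate whom every voter approves of;
\item[(b)] $n=k$, and one can choose a different supporter for each
member of $S$;
\item[(c)] $n=2k\geq 4$, and $S$ is a PR committee for
$(\mathcal{A},2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a PR committee and the partition of the voters into the groups that
its members represent. Suppose first that there are distinct groups
$N_s$, $s\in S$, such that $N_s$ consists of supporters of $s$. While
some $s\in S$ is outside the committee, let her replace the
representative of $N_s$. Each replacement yields a PR committee, and $s$
is never removed afterwards. The process therefore ends with a PR
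committee that contains $S$. This settles (a) and (b).

In case (c) the groups are pairs, and $S=\{s,s'\}$ splits the voters
into two halves, one supporting $s$ and the other supporting $s'$. The
halves have equal size, so they contain equally many whole pairs. If
each contains a pair, the previous paragraph applies. Otherwise, every
pair has one voter in each half. Choose two pairs, including any that
are represented by $s$ or $s'$. Replace their two representatives by $s$
and $s'$, and regroup their four voters according to the halves.
\end{proof}

\begin{theorem}
\label{th:cm}
On elections with at most eleven voters and any number of candidates,
some rule satisfies both PR and committee monotonicity.
\end{theorem}

\begin{proof}
Fix a profile with $n\leq 11$ voters, and let $k<k'$ be sizes for which
PR committees exist. Both divide $n$. Hence $k=1$, or $k'=n$, or
$(k,k')=(2,n/2)$ with $n\in\{6,8,10\}$. By the corresponding case of
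Lemma~\ref{lem:ext}, every PR committee of size $k$ is contained in one
of size $k'$. We can thus choose a chain of PR committees, one for each
size at which they exist. Order the candidates so that each committee in
the chain is an initial segment, and let the rule select the first $k$
candidates for every $k$.
\end{proof}

\begin{theorem}
\label{th:sm}
Let $\mathcal{F}$ be obtained from an election
$\mathcal{E}=(\mathcal{A},k)$ by adding voters who all cast the same
non-empty ballot $G$. Suppose that both elections have PR committees,
and that $G$ is contained in every PR committee for $\mathcal{E}$ but in
none for $\mathcal{F}$. Then $\mathcal{F}$ has at least twelve voters.
\end{theorem}

\begin{proof}
Let $n<n'$ be the numbers of voters in $\mathcal{E}$ and $\mathcal{F}$.
Both are multiples of $k$. If $|G|=1$, the new voters force $G$ into
every PR committee for $\mathcal{F}$. If $|G|=k$, then $G$ is a PR
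committee for $\mathcal{E}$, and it remains one when the new voters are
shared equally among its members. Both cases are excluded by hypothesis,
so $2\leq |G|<k$.

Take a PR committee $W$ for $\mathcal{F}$, and let $S=W\setminus G$.
Since $|S\cup G|=|W\cup G|>k$, no PR committee for $\mathcal{E}$
contains $S$. The members of $S$ represent only voters of $\mathcal{E}$,
so Lemma~\ref{lem:ext}(b) gives $n\neq k$. Therefore $n\geq 2k$ and
$n'\geq 3k$.

If $n'\leq 11$, it follows that $k=3$, $n=6$, $n'=9$, $|G|=2$ and
$|S|\geq 2$. Each member of $S$ represents three of the six voters of
$\mathcal{E}$, so $S$ is a PR committee for $(\mathcal{A},2)$. By
Lemma~\ref{lem:ext}(c), some PR committee for $\mathcal{E}$ contains
$S$, a contradiction.
\end{proof}

\end{document}
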